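# Matched Pairs in GANs: Minimax Exponents for the Duality Gap under a Smooth Perfect Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

Grnarova et al. (2021) propose to train GANs by minimizing the duality gap on matched pairs, in which each data point comes with the noise vector that produced it. They obtain an $O(1/T)$ rate from $T$ pairs when the gap of each pair is convex and smooth. We determine what matched pairs can achieve without that hypothesis. We consider the Wasserstein-type game with uniform noise in $[0,1]^k$, data in $\mathbb R^d$, $\beta$-Hölder generators ($\beta\ge1$) and $\gamma$-Hölder discriminators. For every fixed $(k,d,\beta,\gamma)$ we find the minimax duality gap up to a factor $T^{o(1)}$, both with and without the pairing. Generators may be arbitrarily degenerate, and computation is unrestricted. The rate $1/T$ is impossible for every $\gamma$ when $\beta<k/2$. The averaged per-pair objective certifies the optimal exponent if and only if $\gamma\le1$ and $k\le\beta d$.

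## 1 Introduction

Fast rates in machine learning often come from realizability, meaning that one model fits every sample. For GANs, Grnarova et al. (2021) identify a natural form of this condition. A *perfect generator* maps each noise vector to its data point, and the learner sees both. They replace the game by the minimization of the averaged per-pair duality gap, and show that AdaGrad converges at rate $O(1/T)$ if each per-pair gap is convex and smooth.

That hypothesis is restrictive. Against Lipschitz discriminators, the gap of one pair behaves like the distance between the real and the generated point, which has a kink at the solution. Three questions therefore remain: (i) how small can the duality gap be made with $T$ pairs, (ii) how much of this is due to the pairing, and (iii) how much of it does the averaged objective capture?

We answer all three for Hölder classes, the standard setting of statistical GAN theory. Intuitively, pairs can be used twice. They locate the generator by interpolation, and the interpolant then cancels most of the sampling noise seen by a discriminator. The averaged objective reflects only the first use.

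The main difficulty arises when the noise has more coordinates than the data. A smooth generator can then collapse most of the latent space onto atoms, or hide a fine perturbation behind a coarser one. Both effects appear in the rate. To show that nothing worse can happen, we use a parametrization theorem from real algebraic geometry.

Our contributions, for fixed dimensions and up to factors $T^{o(1)}$, are the following:

- We find the minimax duality gap from matched pairs for all $k,d\ge1$, $\beta\ge1$ and $\gamma>0$ (Theorem 1).
- We find the corresponding rates for unpaired data, including $k>d$, and for the averaged objective (Theorem 2).
- We extend the paired upper bound to the original logarithmic loss, and show that it is tight there when $\gamma\le1$ and $d\ge2$ (Corollary 3).

## 2 Duality Gap with Matched Pairs

The $C^s$ norm controls all derivatives of order at most $\lceil s\rceil-1$, together with the Hölder constant of exponent $s-\lceil s\rceil+1$ of the highest ones. Thus $C^1$ means bounded and Lipschitz. Let $\mathcal G$ be the unit ball of $C^\beta([0,1]^k;\mathbb R^d)$, with $\beta\ge1$. Let $\mathcal F$ be the unit ball of $C^\gamma(\mathbb R^d)$, with $\gamma>0$. The noise $Z$ is uniform on $[0,1]^k$. We write $P_G$ for the law of $G(Z)$ and $P_Gf=\mathbf E f(G(Z))$.

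**Assumption 1 (Perfect generator).** There is an unknown $G^*\in\mathcal G$ such that $X_i=G^*(Z_i)$, where $Z_1,\dots,Z_T$ are independent copies of $Z$.

The game is
$$\min_{G\in\mathcal G}\max_{f\in\mathcal F}\ M(G,f),\qquad M(G,f)=\mathbf E\,[f(X)-f(G(Z))].\tag{1}$$
For $\gamma=1$ it is the Wasserstein GAN, up to constant factors.

**Definition 1 (Duality gaps).** The duality gap is
$$\mathrm{DG}(G,f)=\sup_{f'}M(G,f')-\inf_{G'}M(G',f).$$
The *averaged gap* $\overline{\mathrm{DG}}(G,f)$ is obtained by computing the duality gap of the payoff $f(x)-f(G(z))$ of a single pair and averaging over the pair. It is the objective analyzed by Grnarova et al. (2021).

### 2.1 Properties of the two gaps

Put $\Delta(\mu,\mu')=\sup_{f\in\mathcal F}|\mu f-\mu'f|$. The choice $G'=G^*$ makes every payoff zero, and so does $f=0$. Hence
$$\mathrm{DG}(G,f)\ge \mathrm{DG}(G,0)=\Delta(P_{G^*},P_G),\tag{2}$$
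$$\overline{\mathrm{DG}}(G,f)\ge\overline{\mathrm{DG}}(G,0)\asymp\mathbf E\|G(Z)-G^*(Z)\|^{\min(\gamma,1)}.\tag{3}$$
Also $\mathrm{DG}\le\overline{\mathrm{DG}}$. By (3), the averaged gap is a nonsmooth reconstruction loss. Our lower bounds therefore do not contradict the lemma of Grnarova et al.

### 2.2 Theoretical guarantees

A learner is any randomized map from the observations to $\mathcal G\times\mathcal F$. We study three risks, each an infimum over learners of a supremum over $G^*$:

- $R_{\rm pair}$ is the expected $\mathrm{DG}$ when the pairs $(Z_i,X_i)$ are observed.
- $R_{\rm unp}$ is the expected $\mathrm{DG}$ when only the $X_i$ are observed.
- $R_{\rm avg}$ is the expected $\overline{\mathrm{DG}}$ when the pairs are observed.

Throughout, $m=\min(k,d)$, the parameters $(k,d,\beta,\gamma)$ are fixed, and $T\to\infty$.

**Theorem 1 (Matched pairs).** *Under Assumption 1, $R_{\rm pair}=T^{-e_{\rm pair}+o(1)}$, where*
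$$e_{\rm pair}=\begin{cases}\min\left\{\dfrac{\beta\gamma}{k},\ \dfrac{\beta+\gamma-1}{k}\cdot\dfrac{2\beta+k}{2\beta+m},\ \dfrac12+\dfrac\beta k\right\},&k\le\beta d,\\[3mm]\min\left\{\dfrac\gamma d,\ \dfrac12+\dfrac\beta k\Big(\gamma-\dfrac d2\Big),\ \dfrac12+\dfrac\beta k\right\},&k>\beta d.\end{cases}$$

**Theorem 2 (Baselines).** *Under Assumption 1, $R_{\rm avg}=T^{-e_{\rm avg}+o(1)}$ and $R_{\rm unp}=T^{-e_{\rm unp}+o(1)}$, where*
$$e_{\rm avg}=\frac{\beta\min(\gamma,1)}k,\qquad e_{\rm unp}=\begin{cases}\min\left\{\dfrac{\beta\gamma}k,\ \dfrac{\beta+\gamma-1}{2\beta-2+m},\ \dfrac12\right\},&k\le\beta d,\\[3mm]\min\left\{\dfrac\gamma d,\ \dfrac12\right\},&k>\beta d.\end{cases}$$

**Limits of the fast rate.** We always have $e_{\rm pair}\le\frac12+\frac\beta k$. If $\beta<k/2$, no learner attains $O(1/T)$, however smooth the discriminators are. If $k\ge\beta d$ and $\gamma\le d/2$, the pairing does not improve the exponent at all.

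**The cost of removing competition.** Comparing the formulas gives $e_{\rm avg}=e_{\rm pair}$ exactly when $\gamma\le1$ and $k\le\beta d$. In every other case, a guarantee obtained by bounding $\overline{\mathrm{DG}}$ is polynomially suboptimal, whichever optimizer is used.

**The logarithmic loss.** Let $\operatorname{sig}(t)=1/(1+e^{-t})$. The original GAN uses the payoff $\log\operatorname{sig}(f(x))+\log\operatorname{sig}(-f(G(z)))$.

**Corollary 3.** *For this payoff, with logits $f\in\mathcal F$, the minimax duality gap from matched pairs is at most $T^{-e_{\rm pair}+o(1)}$. Equality holds whenever the first entry attains the minimum in Theorem 1, in particular when $\gamma\le1$ and $d\ge2$.*

### 2.3 Algorithm

We write $A\lesssim B$ for an inequality up to a constant. We write $A\lessapprox B$ if $A\le C_\varepsilon T^\varepsilon B$ for every $\varepsilon>0$. Set
$$\delta=T^{-\beta/k},\qquad D=\min(d,k/\beta),\qquad h_0=T^{-1/D}=\min(\delta,T^{-1/d}).$$

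**Discriminators at one scale.** Fix an even $K\in C_c^\infty(\mathbb R^d)$ with integral one and vanishing moments of orders $1,\dots,\lceil\gamma\rceil$. Subscripts on kernels denote dilation, so $K_h=h^{-d}K(\cdot/h)$. Telescoping gives
$$f=K*K*f+\sum_{h=1/2,1/4,\dots}(K_h+K_{2h})*(K_h-K_{2h})*f,$$
and $\|(K_h-K_{2h})*f\|_\infty\lesssim h^\gamma$ for $f\in\mathcal F$.

Let $\Gamma=K$ at scale $h=1$ and $\Gamma=K+K_2$ at the other dyadic scales. Define
$$\mathcal F_h=\{\Gamma_h*F:\ \sup|F|\le1\},\qquad\Delta_h(\mu,\mu')=\sup_{f\in\mathcal F_h}|\mu f-\mu'f|.$$
Derivatives of order $j\ge0$ of members of $\mathcal F_h$ are $O(h^{-j})$. In particular $\Delta_h\lesssim1$. The decomposition yields
$$\Delta\lesssim\sum_hh^\gamma\Delta_h.\tag{4}$$

Call a finite set $\mathcal W\subset\mathcal F_h$ an *$\eta$-witness set* if
$$\Delta_h(P_G,P_{G'})\le\max_{f\in\mathcal W}|P_Gf-P_{G'}f|+\eta\qquad\text{for all }G,G'\in\mathcal G.$$

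**Lemma 4 (Few discriminators suffice).** *For each $\varepsilon>0$ there is a $C$ such that the following holds for all dyadic $h\le1$.*

*(a) For $0<\eta\le1$, there is an $\eta$-witness set with $\log|\mathcal W|\le Ch^{-m}(h\eta)^{-\varepsilon}$.*

*(b) For $h\le w\le1$ and $t=h/w$, there is a $Ct^{\beta-1}$-witness set with $\log|\mathcal W|\le Cw^{-k/\beta}t^{-m}h^{-\varepsilon}$.*

Part (b) is the key estimate. Covering the generators themselves would give $t^{-k}$ in place of $t^{-m}$.

> **Algorithm 1: Competing against a corrected interpolant**
>
> **Input:** $T$ pairs, and $\eta_h$-witness sets $\mathcal W_h$ for dyadic $h\in[h_0,1]$.
>
> 1. Choose $\tilde G\in\mathcal G$ that fits the first half of the pairs to within $\delta$.
> 2. With $I$ the second half, put $L(f)=P_{\tilde G}f+\frac1{|I|}\sum_{i\in I}\big[f(X_i)-f(\tilde G(Z_i))\big]$.
> 3. Return $(\hat G,0)$, where $\hat G$ minimizes $\sum_hh^\gamma\max_{f\in\mathcal W_h}|L(f)-P_Gf|$ over $\mathcal G$ to within $h_0^\gamma$.

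The tolerances allow measurable choices from a countable dense subset of $\mathcal G$. Without the pairing, we take $\tilde G=0$, so that $L$ is an empirical mean.

### 2.4 Worst-case behavior

Two families of generators give the lower bounds. The first rearranges the binary digits of the noise, producing a distribution that consists mostly of atoms.

**Lemma 5 (Atoms).** *Uniformly in $h\in[h_0,1]$,*
$$R_{\rm pair}\gtrapprox h^\gamma\min(1,\delta/h)\,(Th^D)^{-1/2}.$$
*Moreover, $R_{\rm avg}\gtrsim\delta^{\min(\gamma,1)}$.*

The second family perturbs a projection. When $k>d$, its dependence on the extra latent coordinates acts like observation noise, although the pairs are exact. Define
$$h_{\rm pair}=(\delta^2/T)^{1/(2\beta+m)},\qquad h_{\rm unp}=T^{-1/(2\beta-2+m)}.$$

**Lemma 6 (Hidden perturbations).** *If $k\le\beta d$, then $R_{\rm pair}\gtrapprox h_{\rm pair}^{\beta+\gamma-1}$. For all $k$, $R_{\rm unp}\gtrsim h_{\rm unp}^{\beta+\gamma-1}+T^{-1/2}$.*

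All proofs are in the appendix.

## 3 Related work

The matched-pair assumption and the averaged objective come from Grnarova et al. (2021), who obtain pairs with the architecture of Dumoulin et al. (2017).

Statistical GAN theory has mostly concerned unpaired samples. Liang (2021) treats smooth densities, and Schreuder et al. (2021) treat smooth images of a cube. Tang and Yang (2023) find a three-term minimax rate on submanifolds. Stéphanovitch et al. (2024) prove minimax optimality of GAN estimators for smooth push-forwards. For $k\le d$, our unpaired exponent is the one known from the last two works, and we claim no novelty for it. We are not aware of a previous determination of the full range $k>d$.

With pairs, $T^{-\beta/k}$ is the noiseless regression rate, up to logarithms (Bauer et al., 2017). It transfers to Wasserstein distances between push-forwards (Sagiv, 2020). The rate $T^{-1/2-\beta/k}$ and the control variate in Algorithm 1 go back to Bakhvalov (1959). For $k\le d$, the last two entries of Theorem 1 parallel the rates for recovering a function in a negative Sobolev norm (Heinrich, 2009). That problem is linear, whereas here the test functions are composed with the unknown map. To our knowledge Theorem 1 is new, with its main content in the range $k>d$.

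We borrow witness sets from Yatracos (1985) and the coordinatewise testing argument from Assouad (1983). The digit construction follows the idea behind the singular maps of Whitney (1935) and Kaufman (1979). Reducing a smooth map to Taylor polynomials and then to semialgebraic charts is the method of Yomdin (1987) and Gromov (1987). We use the version of their lemma due to Binyamini and Novikov (2021).

## 4 Examples

**Wasserstein GANs.** For $\gamma=1$, Theorem 1 gives
$$e_{\rm pair}=\max\Big\{\frac\beta k,\frac1d\Big\}\quad(d\ge2),\qquad e_{\rm pair}=\max\Big\{\frac\beta k,\frac{\beta+k}{2k}\Big\}\quad(d=1).$$
The exponent is at least $1$ exactly when $\beta\ge k$.

**Comparing the three rates.** Larger exponents are better.

| $(k,d,\beta,\gamma)$ | $e_{\rm avg}$ | $e_{\rm unp}$ | $e_{\rm pair}$ | Outcome |
|---|---|---|---|---|
| $(2,3,4,1)$ | $2$ | $1/2$ | $2$ | reconstruction is optimal |
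| $(12,3,2,1)$ | $1/6$ | $1/3$ | $1/3$ | the pairing gives no gain |
| $(2,1,1,1)$ | $1/2$ | $1/2$ | $3/4$ | both baselines are beaten |
| $(4,3,2,2)$ | $1/2$ | $1/2$ | $6/7$ | both baselines are beaten |
| $(4,4,2,3)$ | $1/2$ | $1/2$ | $1$ | the exponent $1$ is reached |

## 5 Conclusion

We determined the minimax exponents of the duality gap in the Wasserstein-type game with a Hölder perfect generator. Matched pairs can give anything from no improvement to rates faster than $1/T$, and the averaged objective often captures only part of the gain. Our constants depend on the dimensions, and Algorithm 1 is not computationally efficient. Efficient algorithms, the exact subpolynomial factors, and the remaining regimes of the logarithmic loss are left open.

## References

- Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*.
- Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik MGU*.
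- Bauer, B., Devroye, L., Kohler, M., Krzyżak, A., Walk, H. (2017). Nonparametric estimation of a function from noiseless observations at random points. *J. Multivariate Anal.*
- Binyamini, G., Novikov, D. (2021). The Yomdin–Gromov algebraic lemma revisited. *Arnold Math. J.*
- Dumoulin, V., et al. (2017). Adversarially learned inference. *ICLR*.
- Grnarova, P., Kilcher, Y., Levy, K. Y., Lucchi, A., Hofmann, T. (2021). Generative minimization networks: Training GANs without competition. arXiv:2103.12685.
- Gromov, M. (1987). Entropy, homology and semialgebraic geometry. *Astérisque*.
- Heinrich, S. (2009). Randomized approximation of Sobolev embeddings, III. *J. Complexity*.
- Kaufman, R. (1979). A singular map of a cube onto a square. *J. Differential Geom.*
- Kolmogorov, A. N., Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*.
- Liang, T. (2021). How well generative adversarial networks learn distributions. *JMLR*.
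- Sagiv, A. (2020). The Wasserstein distances between pushed-forward measures with applications to uncertainty quantification. *Commun. Math. Sci.*
- Schreuder, N., Brunel, V.-E., Dalalyan, A. (2021). Statistical guarantees for generative models without domination. *ALT*.
- Stéphanovitch, A., Aamari, E., Levrard, C. (2024). Wasserstein GANs are minimax optimal distribution estimators. arXiv:2311.18613.
- Tang, R., Yang, Y. (2023). Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. *Ann. Statist.*
- Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.*
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*
- Yomdin, Y. (1987). Volume growth and entropy. *Israel J. Math.*

# Appendix

We use the following bound of Kolmogorov and Tikhomirov (1959). For $\eta\le B$, a ball of radius $B$ in $C^s$ on an $n$-dimensional unit cube has a uniform $\eta$-net of logarithmic size $O((B/\eta)^{n/s})$.

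For a cube $Q$, the bump $\chi_Q$ is a rescaled copy of one fixed smooth function with values in $[0,1]$. It is supported in the *core* of $Q$, the concentric cube of half the side. It equals one on the concentric cube of a quarter of the side. The letter $c$ denotes small positive constants.

## A Proof of Theorems 1 and 2

**Step 1: interpolation.** Let $\rho$ be the covering radius of the noise vectors in the first half. A union bound over a grid gives $\mathbf E\rho^\beta\lessapprox\delta$.

Let $A$ be a large constant. On a subcube of side $A\rho$, the map $\tilde G-G^*$ is within $O(\rho^\beta)$ of a polynomial of degree less than $\beta$. By Markov's inequality for polynomials, the supremum of this polynomial on the subcube is at most twice its maximum over the sample points there. Thus $\|\tilde G-G^*\|_\infty\lesssim\rho^\beta+\delta$. This bound is trivial if $A\rho>1$. Consequently
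$$\mathbf E\|\tilde G-G^*\|_\infty\lessapprox\delta.\tag{5}$$
Together with (3), Jensen's inequality and Lemma 5, this determines $e_{\rm avg}$.

**Step 2: an error bound.** Put $\nu(h)=\min(1,\delta/h)$ in the paired case and $\nu(h)=1$ in the unpaired case. Condition on $\tilde G$. For $f\in\mathcal F_h$, the estimate $L(f)$ is unbiased for $P_{G^*}f$. Its summands are independent and bounded by $C\min(1,\|\tilde G-G^*\|_\infty/h)$. Hoeffding's maximal inequality, with (5) in the paired case, gives
$$\mathbf E\max_{f\in\mathcal W_h}|L(f)-P_{G^*}f|\lessapprox\nu(h)\sqrt{\log(2|\mathcal W_h|)/T}.$$
In the last step of Algorithm 1, the objective at $\hat G$ exceeds its value at $G^*$ by at most $h_0^\gamma$. The scales below $h_0$ contribute $O(h_0^\gamma)$ to (4). The triangle inequality and the witness property therefore give
$$\mathbf E\Delta(P_{\hat G},P_{G^*})\lessapprox h_0^\gamma+\sum_{h\ge h_0}h^\gamma\Big(\eta_h+\nu(h)\sqrt{\log(2|\mathcal W_h|)/T}\Big).\tag{6}$$
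The sum has $O(\log T)$ terms.

**Step 3: the case $k>\beta d$.** Here $m=d$ and $h_0=T^{-1/d}\le\delta$. Use Lemma 4(a) with $\eta_h=\nu(h)(Th^m)^{-1/2}$. Each term of (6) is then $\lessapprox h^\gamma\eta_h$.

In the paired case, $h^\gamma\eta_h$ is a monomial in $h$ on each of $[h_0,\delta]$ and $[\delta,1]$. Its maximum is therefore one of
$$T^{-\gamma/d},\qquad\delta^{\gamma-d/2}T^{-1/2},\qquad\delta T^{-1/2}.$$
In the unpaired case, its maximum is $T^{-\gamma/d}$ or $T^{-1/2}$.

**Step 4: the case $k\le\beta d$.** Here $h_0=\delta$ and $k\le\beta m$. Let $h_*$ be $h_{\rm pair}$ or $h_{\rm unp}$, as appropriate. In both cases,
$$\delta\le h_*\le1,\qquad\nu(h_*)(Th_*^m)^{-1/2}=h_*^{\beta-1}.\tag{7}$$
For $h\ge h_*$, choose $\mathcal W_h$ as in Step 3. These terms are $\lessapprox h_*^{\beta+\gamma-1}+\nu(1)T^{-1/2}$.

For $\delta\le h<h_*$, write $h=\delta^{1-\theta}h_*^\theta$ with $0\le\theta<1$. Use Lemma 4(b) with $w=\delta^{1-\theta}$, so that $t=h_*^\theta$. Then
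$$\eta_h\lesssim h_*^{(\beta-1)\theta},\qquad\log|\mathcal W_h|\lessapprox T^{1-\theta}h_*^{-m\theta},\qquad\nu(h)=\nu(h_*)^\theta.$$
By (7), the corresponding term of (6) is
$$\lessapprox h^\gamma h_*^{(\beta-1)\theta}=(\delta^\gamma)^{1-\theta}\big(h_*^{\beta+\gamma-1}\big)^\theta.$$
The risk is thus $\lessapprox\delta^\gamma+h_*^{\beta+\gamma-1}+\nu(1)T^{-1/2}$, which is the claimed upper bound.

**Step 5: lower bounds.** Lemma 5 at $h=h_0$ and $h=1$ gives the first and third entries of Theorem 1. The second entry follows from Lemma 5 at $h=\delta$ if $k>\beta d$, and from Lemma 6 otherwise. Since $R_{\rm unp}\ge R_{\rm pair}\gtrapprox h_0^\gamma$, Lemma 6 also completes Theorem 2. ∎

## B Proof of Lemma 4

**Step 1: part (a).** Generators are uniformly bounded and Lipschitz. The images of any two of them therefore lie in a union of $O(h^{-m})$ cubes of the $h$-grid, inside a fixed bounded set. There are $\exp(O(h^{-m}\log(2/h)))$ such unions.

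After rescaling one cube to unit size, $\mathcal F_h$ is bounded in $C^R$ for every fixed $R$. On each union it therefore has a uniform $\eta/2$-net, with centers in $\mathcal F_h$, of logarithmic size $O(h^{-m}\eta^{-d/R})$. Take $R\ge d/\varepsilon$ and let $\mathcal W$ be the union of all these nets.

**Step 2: reduction to labels.** For (b), it suffices to assign a label to each generator so that

- equal labels imply $\Delta_h(P_G,P_{G'})\lesssim t^{\beta-1}$, and
- the logarithm of the number of labels is $O(w^{-k/\beta}t^{-m}h^{-\varepsilon})$.

Indeed, choose one representative per label. For each two representatives, put in $\mathcal W$ a function attaining their $\Delta_h$ distance to within $t^{\beta-1}$. The triangle inequality gives the witness property.

If $k\le d$, label $G$ by its nearest point in a uniform $wt^\beta$-net of $\mathcal G$. The net has logarithmic size $O(w^{-k/\beta}t^{-k})$. Members of $\mathcal F_h$ are $O(1/h)$-Lipschitz and $wt^\beta/h=t^{\beta-1}$, so this labeling works.

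For $k>d$ we need the following lemma, proved in Appendix B.1. Its constant does not depend on the coefficients of the polynomial.

**Lemma 7.** *Fix $B>0$ and an integer $R\ge1$, and put $\Omega=(0,1)^k\times(-B,B)^d$. There is a $C$ with the following property. For every polynomial map $p:\mathbb R^k\to\mathbb R^d$ of degree less than $\beta$, there are at most $C$ Borel maps $\psi_l:(0,1)^d\to\mathbb R^d$ such that every smooth $W$ on $\overline\Omega$ admits functions $W_l$ with $\|W_l\|_{C^R}\le C\|W\|_{C^R}$ and*
$$\int_\Omega F(p(z)+y)\,W(z,y)\,dz\,dy=\sum_l\int_{(0,1)^d}F(\psi_l(u))\,W_l(u)\,du$$
*for all bounded Borel $F$.*

**Step 3: local form of a generator.** Extend $G$ to $\mathbb R^k$ with $C^\beta$ norm $O(1)$. Partition $[0,1]^k$ into cubes of side $s=1/\lceil w^{-1/\beta}\rceil$. On the cube with corner $z_Q$, take the Taylor polynomial of $z\mapsto G(z_Q+sz)/w$ and round its coefficients to integers. This gives
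$$G(z_Q+sz)=w\,(p(z)+r(z)),\qquad\|r\|_{C^\beta([-1,2]^k)}\lesssim1.$$
The coefficients of $p$ are $O(1/w)$, so there are $\exp(O(\log(2/w)))$ possibilities for $p$.

Mollify $r$ at scale $t$, using a smooth kernel supported in the unit ball with vanishing moments of orders $1,\dots,\lceil\beta\rceil$. The result $\tilde r$ satisfies $\|r-\tilde r\|_\infty\lesssim t^\beta$ on $[0,1]^k$. Since $r$ is Lipschitz, the derivatives of $\tilde r$ of order $j\ge1$ are $O(t^{1-j})$.

For $f=\Gamma_h*F\in\mathcal F_h$, replacing $r$ by $\tilde r$ changes $f(G)$ by $O(wt^\beta/h)=O(t^{\beta-1})$. Writing out the convolution then gives
$$\int_{[0,1]^k}f(G(z_Q+sz))\,dz=\int_\Omega F\big(w(p(z)+y)\big)\,W(z,y)\,dz\,dy+O(t^{\beta-1}),\tag{8}$$
where $W(z,y)=\Gamma_t(y-\tilde r(z))$ and $B$ is a sufficiently large constant. The chain rule gives $\|W\|_{C^R}\lesssim t^{-d-R}$.

**Step 4: the labels.** Apply Lemma 7 to (8). Replace each $W_l$ by its nearest point in a fixed uniform $t^{\beta-1}$-net of the $C^R$ ball of radius $Ct^{-d-R}$. For large $R$, this net has logarithmic size
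$$O\big(t^{-(d+R+\beta-1)d/R}\big)=O(t^{-d-\varepsilon}).$$
The label of $G$ records $p$ and these net points for every cube. The logarithm of the number of labels is $O\big(w^{-k/\beta}(\log(2/w)+t^{-d-\varepsilon})\big)$, which is within the required bound because $t,w\ge h$.

Generators with equal labels have the same maps $\psi_l$ on each cube. Their integrals (8) therefore differ by $O(t^{\beta-1})$, uniformly in $F$. Averaging over the cubes finishes the proof. ∎

### B.1 Proof of Lemma 7

A *basic cell* in $\mathbb R^n$ is a product of $n$ factors, each equal to $(0,1)$ or $\{0\}$. A continuous map from a basic cell to $\mathbb R^n$ is *cellular* if its $i$th coordinate depends only on the first $i$ variables and is strictly increasing in the $i$th. Cellular maps are injective and closed under composition. We use this form of the algebraic lemma.

**Cellular parametrization (Binyamini and Novikov, 2021).** *Let $A\subset\mathbb R^n$ be a bounded semialgebraic set, let $g$ be a bounded semialgebraic map on $A$, and let $R'$ be a positive integer. Then $A$ is the union of the images of finitely many semialgebraic cellular maps $\phi$ such that $\phi$ and $g\circ\phi$ have continuous bounded derivatives up to order $R'$.*

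**Step 1: the images can be made disjoint.** We use induction on $n$, the case $n=0$ being trivial. Given a cover $\phi_1,\phi_2,\dots$, remove from each image all earlier images, and pull the remainder back by $\phi_i$. Partition this set into cylindrical cells. Each cell is the graph of a bounded semialgebraic function $g_-$, or the band between two such functions $g_-<g_+$, over a base in $\mathbb R^{n-1}$.

By induction, the base has a disjoint parametrization by cellular maps $\phi'$ for which $g_\pm\circ\phi'$ have bounded derivatives. Append the last coordinate $g_-\circ\phi'$ for a graph, or $(1-u_n)\,g_-\circ\phi'+u_n\,g_+\circ\phi'$ for a band. Then compose with $\phi_i$. The resulting maps are cellular and their images partition $A$. The chain rule bounds the required derivatives.

**Step 2: one parametrization for all polynomials.** Identify $p$ with its coefficient vector. Let $\iota$ apply a semialgebraic homeomorphism $\mathbb R\to(0,1)$ to each coordinate. Apply Step 1 with $R'=R+1$ to the single bounded set
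$$A=\{(\iota(p),\iota(x),z,y):\ (z,y)\in\Omega,\ x=p(z)+y\},$$
with the variables in this order.

Now fix $p$. In each chart that meets the corresponding fiber, this fixes the first block of variables uniquely. The last $d$ factors of the cell must be $\{0\}$, since $(p,x,z)$ determines $y$. If any of the $d+k$ remaining factors is $\{0\}$, the chart covers a null subset of $\Omega$, and we discard it.

The $(z,y)$ components of the other charts are maps
$$\phi_l:(0,1)^d\times(0,1)^k\to\Omega.$$
They are injective, since $(p,z,y)$ determines $x$. Their images partition $\Omega$ up to a null set. Their number and their derivatives up to order $R+1$ are bounded independently of $p$. By cellularity, the value of $p(z)+y$ at $\phi_l(u,v)$ depends only on $u$. Call it $\psi_l(u)$.

**Step 3: integration.** An injective continuously differentiable map between connected open sets of equal dimension cannot have Jacobian determinants of both signs, by degree theory. So $|\det D\phi_l|$ equals $\det D\phi_l$ up to a fixed sign, and has bounded derivatives up to order $R$. The change of variables formula proves the lemma with
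$$W_l(u)=\int_{(0,1)^k}W(\phi_l(u,v))\,|\det D\phi_l(u,v)|\,dv.\qquad∎$$

## C Proof of Lemma 5

Let $J$ be the least integer with $2^{Jk}\ge4T$. Partition the latent cube into cubes of side $\ell=2^{-J}$. Changing $h$ by a constant factor, we may assume $h=N^{-1/D}$, where $N=2^n$ and $0\le n\le Jk$.

**Step 1: rearranging digits.** List the binary digits of $z$ as $B_1(z),B_2(z),\dots$, taking the first digit of each coordinate, then the second digit of each, and so on. Put
$$\Lambda(z)=\sum_{i=1}^n2^{-i/D}B_i(z)\,\mathbf e_{1+(i\bmod d)}.$$
Within each output coordinate, consecutive weights have ratio $2^{-d/D}\le1/2$. Thus $\Lambda$ takes $N$ values at mutual distance at least $h$, each on $2^{Jk}/N$ cubes.

The digit $B_i$ has level $j=\lceil i/k\rceil$ and jumps at multiples of $2^{-j}$. Mollify it within distance $b2^{-j}$ of its jumps, where $b=1/(16Jk)$. Its $C^\beta$ norm becomes $O((2^j/b)^\beta)=O(J^\beta2^{i/D})$. Hence the mollified $\Lambda$, multiplied by $\kappa=cJ^{-\beta-1}$, is a map $G_0$ of norm at most $1/2$. We call the values of $\kappa\Lambda$ *sites*. They are separated by $h'=\kappa h$.

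Call a cube *good* if its core avoids all mollification zones. On such a core, $G_0$ equals a site. If a core meets a zone of level $j$, then $\ell\le4b2^{-j}$, and the whole cube lies within $4b2^{-j}$ of the jump. Each digit thus excludes volume at most $8b$. At least half of the cubes are good.

**Step 2: the prior.** For independent uniform signs $\sigma_Q$, let
$$G_\sigma=G_0+a\,\mathbf e_1\sum_{Q\text{ good}}\sigma_Q\chi_Q,\qquad a=c\min(\ell^\beta,h').$$
For small $c$, we have $G_\sigma\in\mathcal G$ and $a\le h'/4$.

Let $\mathcal U$ be the set of good cubes containing no $Z_i$. Then $|\mathcal U|\ge2^{Jk}/4$. Let $\sigma'$ be $\sigma$ with the signs in $\mathcal U$ reversed. Given the $Z_i$, the vectors $\sigma$ and $\sigma'$ have the same law and produce the same pairs. By (2) and the triangle inequality,
$$2R_{\rm pair}\ge\mathbf E\Delta(P_{G_\sigma},P_{G_{\sigma'}}).$$

**Step 3: the discriminator.** Fix a smooth $\omega$ supported in the ball of radius $1/3$, with $\omega(x)=x_1$ on the ball of radius $1/4$. For any signs $\tau_y$ indexed by the sites, the function
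$$f(x)=c\,h'^\gamma\sum_y\tau_y\,\omega((x-y)/h')$$
belongs to $\mathcal F$. Let $\mathcal U_y$ be the set of cubes in $\mathcal U$ with site $y$. The best choice of signs gives
$$P_{G_\sigma}f-P_{G_{\sigma'}}f\gtrsim\frac{a\,h'^{\gamma-1}}T\sum_y\Big|\sum_{Q\in\mathcal U_y}\sigma_Q\Big|.\tag{9}$$
By Khintchine's inequality and $|\mathcal U_y|\le2^{Jk}/N$, the expectation of the outer sum given the $Z_i$ is at least a constant times
$$\sum_y|\mathcal U_y|^{1/2}\ge|\mathcal U|\,(2^{Jk}/N)^{-1/2}\gtrsim\sqrt{TN}.$$
Since $N=h^{-D}$, $\ell^\beta\asymp\delta$ and $1/\kappa$ is polylogarithmic in $T$, the first claim follows.

For the second claim, take $n=0$, so that $a\asymp\delta$. On a set of constant volume, $\|G_\sigma-G_{\sigma'}\|=2a$. Apply (3) and the triangle inequality for $\|\cdot\|^{\min(\gamma,1)}$. ∎

### C.1 Proof of Corollary 3

We have $t/2-t^2/8\le\log(2\operatorname{sig}(t))\le t/2$. Thus $M(G^*,f)\le-\log4=M(G,0)$ for all $G$ and $f$. As in (2), the gap at $G$ is smallest when $f=0$, where it equals $V(G^*,G):=\sup_fM(G,f)+\log4$. The same inequalities give, for all $f\in\mathcal F$,
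$$\tfrac12(P_{G^*}f-P_Gf)-\tfrac14\|f\|_\infty^2\le V(G^*,G)\le\tfrac12\Delta(P_{G^*},P_G).$$
The upper bound follows from Theorem 1.

For the lower bound, take $n=Jk$ above. Then $a\asymp h'$ and $|\mathcal U_y|\le1$. The right side of (9) is $\gtrsim h'^\gamma$, while $\|f\|_\infty\lesssim h'^\gamma\to0$. Using $f$ for $\sigma$ and $-f$ for $\sigma'$ gives, for large $T$ and every $G$,
$$V(G_\sigma,G)+V(G_{\sigma'},G)\gtrsim h'^\gamma\gtrapprox h_0^\gamma.$$
This is the first entry of Theorem 1. ∎

## D Proof of Lemma 6

**Step 1: a common template.** Partition $[0,1]^m$ into dyadic cubes $S$ of side $h$. Write $\bar z=(z_1,\dots,z_m,0,\dots,0)\in\mathbb R^d$, and let $\chi_S(z)$ depend on the first $m$ coordinates. Consider
$$G(z)=c_0\Big(\bar z+\mathbf e_1\,\zeta(z)\Big[a\sum_S\tau_S\chi_S(z)+\xi(z)\Big]\Big).$$
Here the $\tau_S$ are independent uniform signs, $\zeta$ is a fixed function with values in $[0,1]$, and $\xi$ is a random function independent of the signs. In each case below, $a+\|\xi\|_\infty\le h/16$, and $G\in\mathcal G$ for a small constant $c_0$.

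Let $x_S\in\mathbb R^d$ be the center of $S$, padded with zeros. By rescaling a fixed smooth function, choose $f_S$ such that $x\mapsto f_S(c_0x)$ is supported inside the cube of side $h$ around $x_S$. We also require it to equal $h^{\gamma-1}(x-x_S)_1$ on the concentric cube of side $3h/4$.

All signed sums of the $f_S$ have $C^\gamma$ norm $O(1)$. Hence $\Delta(\mu,\mu')\gtrsim\sum_S|\mu f_S-\mu'f_S|$. Displacements are at most $h/16$, so the core of each $S$ stays in the region where $f_S$ is affine. It follows that
$$P_Gf_S=\tau_S\,a\,h^{\gamma-1}v_S+Y_S,\qquad v_S=\int\zeta\chi_S,$$
where $Y_S$ is the value at $a=0$ and depends only on $\xi$.

Let $\mathrm{TV}_S$ be the total variation distance between the laws of the observations given $\tau_S=1$ and given $\tau_S=-1$. For $b\ge0$, every estimator of $b\tau_S$ has mean absolute error at least $b(1-\mathrm{TV}_S)$. Apply this to $P_{\hat G}f_S-\mathbf EY_S$. The Bayes risk is at least a constant times
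$$a\,h^{\gamma-1}\sum_Sv_S(1-\mathrm{TV}_S)-\sum_S\sqrt{\operatorname{Var}Y_S}.\tag{10}$$

**Step 2: unpaired data.** Take $\zeta=1$, $\xi=0$ and $a=c\min\{h^\beta,\ h(Th^m)^{-1/2}\}$. The perturbed identity maps each $S$ diffeomorphically onto itself, with Jacobian $1+O(a/h)$. Reversing $\tau_S$ thus changes the law of one observation by $O(h^m(a/h)^2)$ in squared Hellinger distance. For small $c$, we get $\mathrm{TV}_S\le1/2$, and (10) is $\gtrsim ah^{\gamma-1}$. The choices $h=1$ and $h\asymp h_{\rm unp}$ prove the claim.

**Step 3: pairs with $k\le d$.** Here $h_{\rm pair}=T^{-1/k}$. Take $\zeta=1$, $\xi=0$ and $a=ch^\beta$, where $h\asymp h_{\rm pair}$ and $Th^k\le1/2$. The sign $\tau_S$ affects the observations only if some $Z_i$ lies in $S$. So $\mathrm{TV}_S\le1/2$, and (10) proves the claim.

**Step 4: pairs with $d<k\le\beta d$.** Fix $\varepsilon>0$ with $1+\varepsilon<(2\beta+k)/(2\beta+d)$. Constants may now depend on $\varepsilon$. Choose dyadic $h$ and $\ell$, and set $a$ and $q$, by
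$$h\asymp h_{\rm pair},\qquad\ell\asymp T^{-(1+\varepsilon)/k},\qquad a=c\,\ell^\beta(Th^d)^{-1/2},\qquad q=\lceil2/\varepsilon\rceil.$$
Then $h=o(\ell)$ and $a\asymp T^{-\varepsilon\beta/k}h^\beta$. By (7), also $\ell^\beta=o(h)$.

Partition $[0,1]^k$ into cubes $Q$ of side $\ell$, and let $\zeta=\sum_Q\chi_Q$. Since $h=o(\ell)$, we have $\sum_Sv_S\gtrsim1$. On $Q$, put $\xi(z)=\ell^\beta\pi_Q(\tilde z)$. Here $\tilde z\in[0,1]^k$ is the rescaled position of $z$ in $Q$, and $\pi_Q$ is a random polynomial of degree at most $q$. All coefficients are independent, with density $\cos^2(\pi u/2)$ on $[-1,1]$.

Both $\zeta\xi$ and $a\zeta\sum_S\tau_S\chi_S$ have $C^\beta$ norm $O(1)$, so the requirements of Step 1 hold for large $T$. The square root of the coefficient density has a square-integrable derivative on $\mathbb R$. By subadditivity of squared Hellinger distance, shifting the full coefficient vector by a vector $v$ changes its law by $O(\|v\|_2)$ in total variation.

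**Step 5: the polynomials hide each sign.** Let $\mathcal E$ be the event that each $Q$ contains at most $q$ of the $Z_i$, and that all their mutual distances are at least $T^{-2}$. Since $k\ge2$,
$$\Pr(\mathcal E^c)\lesssim T(T\ell^k)^q+T^{2-2k}=o(1).$$
On $\mathcal E$, define
$$\lambda_i(u)=\prod_j\frac{\langle u-\tilde Z_j,\ \tilde Z_i-\tilde Z_j\rangle}{\|\tilde Z_i-\tilde Z_j\|^2},$$
where $j$ runs over the other sample points in the cube of $Z_i$. This polynomial has degree less than $q$. It equals one at $\tilde Z_i$ and zero at those other points. Its coefficient vector satisfies $\|\lambda_i\|_2^2\lesssim\prod_j\|\tilde Z_i-\tilde Z_j\|^{-2}$.

For $k\ge2$, the integral of $\|u\|^{-2}$ over $T^{-2}\le\|u\|\le\sqrt k$ is $O(\log T)$. Independence of the $Z_j$ therefore gives
$$\mathbf E\big[1_{\mathcal E}\|\lambda_i\|_2^2\mid Z_i\big]\lesssim(1+C\ell^k\log T)^T\lesssim1.$$

Now change $\tau_S$ from $1$ to $-1$, and at the same time add to each $\pi_Q$ the polynomial
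$$\pi'_Q=2a\ell^{-\beta}\sum_{i:\,Z_i\in Q}\chi_S(Z_i)\,\lambda_i.$$
Every observed pair is unchanged. Each sum has at most $q$ terms, so
$$\mathbf E\Big[1_{\mathcal E}\sum_Q\|\pi'_Q\|_2^2\Big]\lesssim a^2\ell^{-2\beta}\,Th^d=c^2.$$
Condition on the $Z_i$ and the other signs, apply the shift bound of Step 4, and average. This gives $\mathrm{TV}_S\le o(1)+O(c)\le1/2$ for small $c$ and large $T$.

**Step 6: the polynomials barely move the distribution.** The function $\xi$ changes the integrand defining $Y_S$ by $O(h^{\gamma-1}\ell^\beta)$, and only where $\bar z$ is within $h$ of $S$. This region meets $O(\ell^{d-k})$ cubes $Q$, each in volume $O(h^d\ell^{k-d})$. Their contributions are independent. Summing over the $h^{-d}$ cubes $S$,
$$\sum_S\sqrt{\operatorname{Var}Y_S}\lesssim h^{\gamma-1}\ell^{\beta+(k-d)/2}\lesssim a\,h^{\gamma-1}\,(Th^d\ell^{k-d})^{1/2}=o(a\,h^{\gamma-1}),$$
because $h\le\ell$ and $T\ell^k\to0$.

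Thus (10) is $\gtrsim ah^{\gamma-1}\asymp T^{-\varepsilon\beta/k}h_{\rm pair}^{\beta+\gamma-1}$. Since $\varepsilon$ can be arbitrarily small, the lemma follows. ∎
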